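# A sharp threshold for evaluation complexity independent of the number of variables in sparse unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Raydan pointed out that the complexity bounds of regularization methods depend on the number $n$ of variables, explicitly or through their constants, and argued that this is unavoidable. We settle the question for sparse problems in the following setting. The objective is a sum of nonnegative, possibly nonconvex elements with Lipschitz $p$-th derivatives, and all constants are prescribed per element. The variables form blocks of fixed size $d\ge2$, the block sparsity graph is known and has bounded degree, and the goal is $\|\nabla f(x)\|_\infty\le\varepsilon$. We characterize the families of graphs on which the number of evaluations can be bounded independently of $n$. Over graphs whose balls of radius $r$ have $O(r^\nu)$ vertices, and for small $\varepsilon$, the worst case over all $n$ is polynomial in $1/\varepsilon$ if $\nu<(p+1)/p$, is $\exp(\Theta(1/\varepsilon))$ if $\nu=(p+1)/p$, and is infinite if $\nu>(p+1)/p$. For Lipschitz gradients, these three cases occur on meshes of dimension one, two and three. The upper bounds use only gradients. The lower bounds hold for randomized methods with derivatives of every order.

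**Keywords** Smooth unconstrained minimization · Evaluation complexity · Partial separability · Lower bounds · Branched transport

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_e f_e(x),\tag{1}$$

where each element $f_e$ is smooth and involves few variables, each variable occurs in few elements, and $n$ is very large. Such partially separable functions [12] arise whenever an energy is discretized on a mesh or a network.

Cubic regularization finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations [5,16]. Models of order $p$ give $O(\varepsilon^{-(p+1)/p})$ [3], which is optimal for general functions [4]. When the second and third derivatives are Lipschitz, the exponent $4/3$ is attained, up to logarithms, with Hessians alone [13]. Regularization methods that exploit partial separability are analyzed in [6].

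In their study of separable cubic regularization, Martínez and Raydan [15, Sect. 2] raised a different issue. A theory intended for billions of variables should give bounds that do not grow with $n$. They argued informally that no such methods exist, because $n$ is hidden in the constants. Problem (1) shows the difficulty. If every element is of order one at the initial point, then $f(x^0)-\inf f$ may be of order $n$, and all the bounds just quoted are proportional to $n$.

To make the question precise, we prescribe the constants element by element and use the stopping test $\|\nabla f(x)\|_\infty\le\varepsilon$. Neither the hypotheses nor the goal then involve $n$. We ask whether the number of evaluations must.

The answer is governed by one quantity attached to the sparsity graph, which we call its yield. For blocks of fixed size $d\ge2$, a family of bounded-degree graphs admits bounds independent of $n$ if and only if its yields are bounded. Estimating the yield reveals a threshold at the volume growth exponent $(p+1)/p$. For elements with Lipschitz gradients and small $\varepsilon$, the outcome is the following.

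| Sparsity graph | Optimal number of evaluations |
|---|---|
| One-dimensional meshes | $\varepsilon^{-\Theta(d)}$ in the worst case over all $n$ |
| Two-dimensional meshes | $\exp(\Theta(1/\varepsilon))$ in the worst case over all $n$ |
| Three-dimensional meshes | at least a power of $n$, for fixed $\varepsilon$ |

On suitable three-dimensional boxes the power tends to $1$ as $d$ grows, so the factor $n$ in the classical bounds is nearly necessary. The table is unchanged if the Hessians are also Lipschitz. If only the Hessians are Lipschitz, as in [15], the threshold is $3/2$, and independence of $n$ already fails in two dimensions.

To our knowledge, earlier results do not address this regime. The lower bounds for general methods in [4] use random rotations, which destroy sparsity. The results of [14,18] concern fixed dimension, or unstructured functions with many evaluations per round. Local optimality of potentials on bounded-degree graphs is studied in [1], where the elements are known and communication rounds are counted.

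Several of our tools are borrowed. Probing many elements at once through a coloring comes from sparse Jacobian estimation [7,8]. Adding a small multiple of a norm to the objective is Ekeland's device [9]. Our lower bound reveals hidden information along a chain, in the manner of [4]. The yield is a lossy variant of branched transport [2,11,17], where the critical cost exponent $1-1/\nu$ in dimension $\nu$ is classical. What we add is the two-sided link between such networks and evaluation complexity, together with the sharp estimate of the yield at the threshold.

Section 2 defines the problem class and the yield, and analyzes an algorithm. Section 3 contains the lower bounds and the characterization. In Sect. 4 we locate the threshold and treat meshes. Limitations and open questions are discussed in Sect. 5.

## 2 Model algorithm and upper bound

Fix integers $p\ge1$, $d\ge1$ and $\Gamma\ge3$, and put

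$$q=p+1,\qquad \alpha=\frac1q,\qquad \omega=\frac1{1-\alpha}=\frac{p+1}{p}.$$

Let $G$ be a graph with $N$ vertices, called sites, each with at most $\Gamma-1$ neighbors. Site $i$ carries a block $x_i\in\mathbb R^d$, so that $n=dN$. The initial point is $x^0=0$, and $\|\cdot\|$ denotes the Euclidean norm and the tensor norms it induces.

We write $f\in\mathcal F_p(G)$ if $f$ has the form (1) and the following hold.

- **A1.** Each element depends only on the blocks of a nonempty set of pairwise adjacent sites. Each site occurs in at most $\Gamma$ elements.
- **A2.** Each element satisfies $f_e\ge0$ and $\|\nabla^kf_e(0)\|\le1$ for $0\le k\le p$, and $\nabla^pf_e$ is Lipschitz with constant $1$.

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_\infty\le\varepsilon$. An *evaluation* at $x\in\mathbb R^n$ returns the values and all existing derivatives of all elements at $x$. We denote by $E_p(G,\varepsilon)$ the least number of evaluations with which some randomized method, knowing $G$, returns an $\varepsilon$-stationary point with probability at least $1/2$ for every $f\in\mathcal F_p(G)$.

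The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,d,\Gamma$ and on the parameters $P$ and $\nu$ introduced later.

Let $0<\eta\le1/2$ and $\varphi(t)=t-\eta t^\alpha$. On $[1,\infty)$ this function is convex, has slope in $(0,1)$, and satisfies $\varphi(t)\ge t/2$. Let $T$ be a rooted tree that is a subgraph of $G$, and write $k\to j$ when $k$ is a child of $j$. Define inputs and outputs, starting from the leaves, by

$$I_j=1+\sum_{k\to j}O_k,\qquad O_j=\varphi(I_j).\tag{2}$$

The *yield* $y(T)$ is the output of the root, and $Y_\eta(G)$ is the largest yield of a rooted tree in $G$. It is nonincreasing in $\eta$. If $s_j$ is the number of descendants of $j$, including $j$, then

$$I_j/2\le O_j\le I_j\le s_j,\qquad y(T)=|T|-\eta\sum_{j\in T}I_j^\alpha.\tag{3}$$

Informally, each site starts with one unit of objective value. To pass an amount $t$ to a neighbor, a site must move a distance of order $t^\alpha$, and motion down a slope $\eta$ uses up $\eta t^\alpha$. The yield is the largest amount that can be gathered at one place.

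The algorithm below is a coordinate descent on a grid. It returns a set of blocks to zero whenever they have moved farther than this accounting allows. For a set $S$ of sites, $\partial S$ denotes the set of sites outside $S$ with a neighbor in $S$.

**Algorithm 2.1** Given $\varepsilon\in(0,1]$, let $\eta=\varepsilon/(24\Gamma^q)$ and let $\bar Y\ge Y_\eta(G)$. Set

$$R=\bar Y/\eta,\qquad \Lambda=3\Gamma\big(\sqrt{d\Gamma}\,(R+1)\big)^{p-1},\qquad h=\frac{\varepsilon}{2\Lambda},\qquad Z=h\mathbb Z\cap[-R,R].$$

**Step 1:** Color the sites greedily with at most $\Gamma^2$ colors, so that distinct sites at distance at most two have different colors. For every assignment of vectors of $Z^d$ to the colors, evaluate and store $\nabla f$ at the corresponding point. Set $x\leftarrow0$.

**Step 2:** Put $a_i=\|x_i\|_1$. If some set $S$ satisfies

$$2\eta\sum_{i\in S}a_i>|S|+\sum_{i\in\partial S}a_i^q,\tag{4}$$

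set $x_i\leftarrow0$ for all $i\in S$ and repeat Step 2.

**Step 3:** Read $\nabla f(x)$ from the stored data. If $\|\nabla f(x)\|_\infty\le\varepsilon$, stop. Otherwise choose a coordinate whose partial derivative exceeds $\varepsilon$ in modulus, move it by $h$ in the descent direction, and go to Step 2.

**Remark** By A1, the $i$-th block of $\nabla f$ depends only on site $i$ and its neighbors, and these have distinct colors. Step 1 therefore determines $\nabla f$ at every point of $Z^n$. No later evaluation is needed, provided that $x\in Z^n$ whenever Step 3 is reached.

The first lemma guarantees this proviso. It also shows that Step 2 does not require an enumeration of subsets.

**Lemma 2.1** *One minimum-cut computation either finds a set satisfying (4) or shows that there is none. If there is none, then $a_v\le Y_\eta(G)/\eta$ for every site $v$.*

*Proof* Form a network with a source, a sink, and two nodes $i^-,i^+$ for each site. It has the following arcs:

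- from the source to $i^-$, with capacity $1$;
- from $i^-$ to the sink, with capacity $2\eta a_i$;
- from $i^-$ to $i^+$, with capacity $a_i^q$;
- from $i^+$ to $j^-$ for every neighbor $j$ of $i$, with infinite capacity.

Among the cuts for which $S$ is the set of sites with $i^-$ on the sink side, the least capacity is

$$|S|+\sum_{i\in\partial S}a_i^q+2\eta\sum_{i\notin S}a_i.$$

This is smaller than $2\eta\sum_ia_i$ exactly when (4) holds, which proves the first assertion.

Suppose that no set satisfies (4). By the max-flow min-cut theorem [10], some flow saturates all arcs into the sink. After cancelling cycles, we may assume that it is acyclic. Let $\xi_{ji}$ be the flow from $j^+$ to $i^-$, and put $o_j=\sum_i\xi_{ji}$ and $J_i=1+\sum_j\xi_{ji}$. Then

$$o_i+2\eta a_i\le J_i,\qquad o_i\le a_i^q.$$

If $a_i\ge J_i^\alpha/2$, the first inequality gives $o_i\le\varphi(J_i)$. Otherwise the second gives $o_i\le J_i/4\le\varphi(J_i)$.

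Consider nonnegative matrices $\lambda$ with row sums at most one, supported on the acyclic set of pairs with $\xi_{ji}>0$. Define recursively

$$I_i(\lambda)=1+\sum_j\lambda_{ji}\,\varphi(I_j(\lambda)).$$

For $\lambda_{ji}=\xi_{ji}/o_j$, with a zero row when $o_j=0$, induction gives $J_i\le I_i(\lambda)$.

By acyclicity, $I_j(\lambda)$ does not depend on row $j$. Since $\varphi$ is convex and increasing, it follows inductively that $I_v(\lambda)$ is convex in each row separately. We may thus replace the rows, one at a time, by zero or by coordinate vectors without decreasing $I_v$.

In the resulting matrix each site has at most one successor. The sites that lead to $v$ form a tree rooted at $v$, on which the recursion is (2). Hence $2\eta a_v\le J_v\le I_v\le2Y_\eta(G)$, by (3). □

Next we show that both kinds of steps reduce the merit function $\Phi(x)=f(x)+\frac\varepsilon4\|x\|_1$.

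**Lemma 2.2** *Each reset at Step 2 decreases $\Phi$. Each move at Step 3 decreases $\Phi$ by at least $h\varepsilon/4$.*

*Proof* By A2 and Taylor's formula, $f_e(w)\le3(1+\|w\|^q)$, where $w$ collects the variables of the element. A reset of $S$ changes at most $\Gamma|S|$ elements. Each of them was nonnegative before the reset. Afterwards it is at most $3(1+\Gamma^{q-1}\sum a_j^q)$, where the sum runs over its sites outside $S$, all of which lie in $\partial S$. So $f$ increases by at most

$$3\Gamma^q\Big(|S|+\sum_{j\in\partial S}a_j^q\Big)<6\Gamma^q\eta\sum_{i\in S}a_i=\frac\varepsilon4\sum_{i\in S}a_i.$$

The right-hand side is the decrease of the second term of $\Phi$.

By Lemma 2.1, a move takes place in the box $\|x\|_\infty\le R+1$. By A1 and A2, the derivative of $f$ along a coordinate line is $\Lambda$-Lipschitz in this box. Hence $\Phi$ decreases by at least $h\varepsilon-\Lambda h^2/2-h\varepsilon/4\ge h\varepsilon/4$. □

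**Theorem 2.1** *For every $f\in\mathcal F_p(G)$, Algorithm 2.1 returns an $\varepsilon$-stationary point with $\|x\|_\infty\le R$. It uses at most*

$$C\,(\bar Y/\varepsilon)^{qd\Gamma^2}\tag{5}$$

*evaluations of $\nabla f$ and at most $CN/(h\varepsilon)$ minimum-cut computations.*

*Proof* By Lemma 2.1, $x\in Z^n$ at Step 3, so the algorithm is well defined. Since $\Phi\ge0$ and $\Phi(0)\le\Gamma N$, there are at most $4\Gamma N/(h\varepsilon)$ moves. A move creates at most one nonzero block and a reset removes at least one, so there are no more resets than moves. Finally, Step 1 uses at most $|Z|^{d\Gamma^2}$ evaluations, and $|Z|\le CR^p/\varepsilon\le C(\bar Y/\varepsilon)^q$. □

## 3 Lower bounds for arbitrary methods

In this section $d\ge2$. We also fix an integer $P\ge p$. The difficult functions will belong to $\mathcal F_p(G)\cap\dots\cap\mathcal F_P(G)$, so additional smoothness does not weaken the bounds.

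We need a version of (2) in which some sites make withdrawals. Let $A\ge1/2$ and $0<\rho\le1/2$. Take a rooted forest in $G$ and a path $v_1,\dots,v_K$ of $G$ whose sites belong to the forest. Put $A_i=A$ on the path and $A_i=0$ elsewhere, and define

$$I_i=1+\sum_{k\to i}O_k,\qquad O_i=I_i-\rho I_i^\alpha-A_i.\tag{6}$$

We say that the forest *supplies* $A$ to the path at rate $\rho$ if all outputs in (6) are nonnegative.

In the next lemma the supplied amounts drive the blocks of the path to hidden, distant locations. Each location is revealed only when the previous one has been found.

**Lemma 3.1** *There is a constant $C_0$, depending only on $P$ and $d$, with the following property. Let $\rho=C_0\varepsilon\le1/(80\sqrt d)$. Assume that a forest supplies $A$ at rate $\rho$ to a path of $K$ sites, where*

$$K\le\Big(\frac{A^{1/\omega}}{80\sqrt d\,\rho}\Big)^{(d-1)/2}.\tag{7}$$

*Then every randomized method that makes fewer than $K$ evaluations fails, with probability at least $3/4$, to return an $\varepsilon$-stationary point of some $f\in\mathcal F_p(G)\cap\dots\cap\mathcal F_P(G)$.*

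*Proof* **Construction.** Fix nondecreasing $C^\infty$ functions $\tau,u:\mathbb R\to[0,1]$ such that $\tau=0$ on $(-\infty,1/2]$, $\tau=1$ on $[1,\infty)$, $u'\ge1/4$ on $[-1,1]$, and $u'=0$ outside $[-2,2]$. Let $\beta(t)=\int_{-\infty}^t\tau$.

For a site $i$ of the forest, let $z_i$ be the first coordinate of $x_i$ divided by $I_i^\alpha$, and put

$$b_i=\frac{\rho I_i^\alpha\,u(z_i)+(O_i+A_i)\,\tau(z_i)}{I_i}.$$

By (6), $0\le b_i\le1$. Let $w_j\in\mathbb R^{d-1}$ consist of the remaining coordinates of $x_{v_j}$.

Set $r=A^\alpha$ and $L=A/\rho$, so that $L\ge2r$. Using a cubic grid, choose a set $\mathcal K\subset\mathbb R^{d-1}$ in the ball of radius $L/8$ about the origin, with mutual distances at least $5r$ and

$$|\mathcal K|\ge\Big(\frac{L}{20\sqrt d\,r}\Big)^{d-1}\ge4K^2.$$

The last inequality follows from (7). For $\kappa_1,\dots,\kappa_K\in\mathcal K$, write $t_j=\|w_j-\kappa_j\|$ and define

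$$g_0=1,\qquad g_j=1-\tau\Big(\frac{t_j}{2r}\Big),\qquad \pi_j=1-\frac rL\,\beta\Big(\frac{t_j}r\Big)+\beta\Big(\frac{t_j}L\Big).$$

Thus $g_j=1$ for $t_j\le r$ and $g_j=0$ for $t_j\ge2r$. The derivative of $\pi_j$ with respect to $t_j$ is $-[\tau(t_j/r)-\tau(t_j/L)]/L$. It lies in $[-1/L,0]$, equals $-1/L$ on $[r,L/2]$, and vanishes beyond $L$. Hence $g_j$ and $\pi_j$ are nonincreasing in $t_j$ and take values in $[0,1]$. Define

$$\begin{aligned}F(x)={}&\sum_i\Big[(1-b_i)\Big(1+\sum_{k\to i}O_k\tau(z_k)\Big)+\rho I_i^\alpha\beta(-z_i)\Big]\\&+\sum_{j=1}^K\Big[A\,\tau(z_{v_j})(1-g_{j-1}\pi_j)+\frac{\rho L}4\,\beta\Big(\frac{4\|w_j\|}L\Big)\Big].\end{aligned}\tag{8}$$

**Membership in the class.** After expanding the sum over children, every term of (8) is smooth, nonnegative, and depends on one site or one edge. We group the terms into one element per site and one per edge. Then A1 holds, and each element contains at most four terms.

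The terms $1-b_i$ and $\rho I_i^\alpha\beta(-z_i)$, and the last term of (8), are at most $1$ at the origin. Their derivatives of orders $1$ to $P+1$ are bounded everywhere by a constant.

The other terms vanish near the origin. For $k\to i$, both $I_i$ and $I_k$ are at least $\max\{1,O_k\}$. So the $m$-th derivative of $(1-b_i)O_k\tau(z_k)$ is bounded by $CO_k\max\{1,O_k\}^{-m\alpha}$. Also $I_{v_j}\ge A$, so the $m$-th derivatives of $\tau(z_{v_j})$, $g_{j-1}$ and $\pi_j$ are bounded by $Cr^{-m}$. The $m$-th derivative of $A\tau(z_{v_j})(1-g_{j-1}\pi_j)$ is therefore bounded by $CA^{1-m\alpha}$. Both bounds are at most a constant for $q\le m\le P+1$.

Consequently $f=F/C'$ belongs to $\mathcal F_p(G)\cap\dots\cap\mathcal F_P(G)$ for a constant $C'$ depending only on $P$ and $d$. We take $C_0=5\sqrt d\,C'$.

**Stationary points.** Let $x$ be $\varepsilon$-stationary for $f$. Then every block of $\nabla F(x)$ has norm at most $\rho/5$.

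We first prove, starting from the leaves, that $z_i>1$ throughout the forest. If this holds for the children of $i$, the factor multiplying $1-b_i$ in (8) equals $I_i$. The term of the parent of $i$ contributes at most $O_i\tau'(z_i)$ to $\partial F/\partial z_i$. The second line of (8) contributes at most $A_i\tau'(z_i)$. These contributions are offset by the part $-(O_i+A_i)\tau'(z_i)$ of the derivative of $I_i(1-b_i)$. Hence

$$\frac{\partial F}{\partial z_i}\le-\rho I_i^\alpha\big(u'(z_i)+\tau(-z_i)\big).$$

If $z_i\le1$, the derivative of $F$ with respect to the first coordinate of $x_i$ would be at most $-\rho/4$. So $z_i>1$.

We now prove by induction on $j$ that $t_j<r$. We know that $\tau(z_{v_j})=g_{j-1}=1$. Suppose that $t_j\ge r$, and differentiate $F$ with respect to $w_j$ in the direction $e=(w_j-\kappa_j)/t_j$.

The terms containing $\pi_j$ and $g_j$ contribute nonnegatively. So does the last term of (8): its gradient is $\rho\,\tau(4\|w_j\|/L)\,w_j/\|w_j\|$, which is nonzero only if $\|w_j\|>L/8\ge\|\kappa_j\|$. If $t_j\le L/2$, the term containing $\pi_j$ contributes $A/L=\rho$. If $t_j>L/2$, then $\|w_j\|>3L/8$, and the last term contributes at least

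$$\rho\,\frac{\|w_j\|-\|\kappa_j\|}{\|w_j\|+\|\kappa_j\|}\ge\frac\rho2.$$

Both cases contradict stationarity. In particular, every $\varepsilon$-stationary point satisfies $\|w_K-\kappa_K\|<r$.

**Information.** Draw $\kappa_1,\dots,\kappa_K$ independently and uniformly from $\mathcal K$, and fix the random choices of the method. We may assume that it evaluates at $x^1,\dots,x^{K-1}$ and returns $x^K$.

Consider an auxiliary run in which the $s$-th evaluation is answered after replacing $g_{j-1}\pi_j$ by zero for all $j>s$. In that run $x^s$ depends only on $\kappa_1,\dots,\kappa_{s-1}$. A ball of radius $2r$ contains at most one point of $\mathcal K$. Hence, with probability at least $1-K^2/|\mathcal K|\ge3/4$,

$$\|w_j^s-\kappa_j\|>2r\qquad\text{for all }1\le s\le j\le K.$$

On this event the replaced products vanish in a neighborhood of $x^s$, so the true run coincides with the auxiliary one. Moreover $x^K$ is not $\varepsilon$-stationary. Averaging over the random choices of the method, we find $\kappa_1,\dots,\kappa_K$ for which it fails with probability at least $3/4$. □

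A tree with a large yield can always supply a long path. This gives a converse to Theorem 2.1. We say that $G$ has *growth $(\Gamma,\nu)$*, where $\nu\ge1$, if every closed ball of integer radius $r\ge1$ contains at most $\Gamma r^\nu$ sites.

**Theorem 3.1** *Assume that $d\ge2$, that $G$ has an edge, and that $\rho=C_0\varepsilon\le1/(80\sqrt d)$. Then*

$$E_p(G,\varepsilon)\ge c\log Y_\rho(G).$$

*If $G$ has growth $(\Gamma,\nu)$, then*

$$E_p(G,\varepsilon)\ge c\,Y_\rho(G)^\gamma,\qquad\gamma=\min\Big\{\frac1{16},\frac1{2\nu}\Big\}.$$

*Both bounds remain valid for the smaller class $\mathcal F_p(G)\cap\dots\cap\mathcal F_P(G)$.*

*Proof* Take a tree with yield $M=Y_\rho(G)$. Since $G$ has an edge, $M\ge1$. Let $H$ be the set of its vertices $j$ such that $j$ and all its ancestors have output at least $\sqrt M$. A child of a vertex of $H$ that is not in $H$ has output smaller than $\sqrt M$. Summing (2) over $H$ therefore gives

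$$M\le|H|+(\Gamma-1)|H|\sqrt M,$$

so that $|H|\ge\sqrt M/\Gamma$.

Let $D$ be the largest number of vertices on a path in $H$ that starts at the root. Then $|H|\le\Gamma^{D-1}$, so $D\ge\log_\Gamma\sqrt M$. Under the growth hypothesis $|H|\le\Gamma D^\nu$, so $D\ge cM^{1/(2\nu)}$.

Put $A=M^{1/4}$ and $K=\lfloor\min\{D,M^{1/16}\}\rfloor$, and withdraw $A$ at the first $K$ vertices of such a path. Other outputs do not change. Since $\varphi$ has slope at most one, the outputs at these $K$ vertices decrease by at most $KA\le\sqrt M$, and so remain nonnegative. Condition (7) holds because $(d-1)/(2\omega)\ge1/4$. Lemma 3.1 gives $E_p(G,\varepsilon)\ge K$. □

**Corollary 3.1** *Let $d\ge2$, and let $\mathcal G$ be any family of graphs with degrees at most $\Gamma-1$. Then $\sup_{G\in\mathcal G}E_p(G,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $\sup_{G\in\mathcal G}Y_\eta(G)$ is finite for every $\eta\in(0,1/2]$.*

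*Proof* Sufficiency is Theorem 2.1. If the yields are unbounded for some $\eta$, they are unbounded for all smaller values, and Theorem 3.1 applies. □

## 4 The threshold and its consequences for meshes

It remains to estimate the yield. We start by showing that sites far from the root contribute little. Below the threshold, this is all that is needed.

**Lemma 4.1** *Let $G$ have growth $(\Gamma,\nu)$ and let $M=Y_\eta(G)$.*

*(a) If $\nu<\omega$, then $M\le C\eta^{-\nu\omega/(\omega-\nu)}$.*

*(b) If $\nu=\omega$, then $G$ contains a rooted tree $T'$ with $y(T')\ge M/2$ and $|T'|\le CM\eta^{-4}$.*

*Proof* Let $T$ have yield $M$. By maximality and (3), all its inputs lie in $[1,2M]$. On this interval $\varphi'(t)\le1-\mu$ and $\varphi(t)\le(1-\mu)t$, where $\mu=\alpha\eta(2M)^{-1/\omega}<1$.

Let $T_r$ consist of the vertices of depth less than $r$, with $y(T_0)=0$. Let $\delta_j$ be the output of $j$ in $T$ minus its output in $T_r$, the latter being zero for $j\notin T_r$. Then

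$$\delta_j\le(1-\mu)\Big(\mathbf 1_{\{j\notin T_r\}}+\sum_{k\to j}\delta_k\Big),$$

and consequently $M-y(T_r)\le\sum_{j\notin T_r}(1-\mu)^{\operatorname{depth}(j)}$.

Put $b=\lceil1/\mu\rceil\le CM^{1/\omega}/\eta$, so that $(1-\mu)^b\le1/2$. Grouping the depths into intervals of length $b$, we obtain, for each integer $s\ge0$,

$$M-y(T_{sb})\le\sum_{i\ge s}2^{-i}\,\Gamma\big((i+1)b\big)^\nu\le C\,2^{-s/2}M^{\nu/\omega}\eta^{-\nu}.$$

The choice $s=0$ proves (a). If $\nu=\omega$, some positive integer $s\le C/\eta$ makes the right-hand side at most $M/2$. Then $|T_{sb}|\le\Gamma(sb)^\omega\le CM\eta^{-2\omega}$, and $\omega\le2$. □

At the threshold every length scale causes a small loss, and these losses must be added up. The following inequality accounts for one scale.

**Lemma 4.2** *Let $T$ be a rooted tree in a graph of growth $(\Gamma,\omega)$, and let $1\le\sigma\le|T|$. Then*

$$|T|\le16\Gamma\Big(\sigma+\sigma^{\alpha-1}\sum_{j\in T}\min\{s_j,\sigma\}\Big).\tag{9}$$

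*Proof* Let $r=\lceil\sigma^{1/\omega}\rceil$ and $U=\{j:s_j\ge\sigma\}$. The set $U$ contains the root and all ancestors of its members. Here every vertex counts as its own ancestor.

A vertex whose nearest ancestor in $U$ is at least $r$ levels above it has at least $r$ ancestors outside $U$. So there are at most $r^{-1}\sum_{j\notin U}s_j$ such vertices.

Choose a residue class modulo $r$ that contains the depths of at most $|U|/r$ vertices of $U$. Mark these vertices and the root. Every vertex not yet counted lies fewer than $2r$ levels below a marked vertex. There are therefore at most $\Gamma(2r)^\omega(1+|U|/r)$ of them.

Since $(2r)^\omega\le16\sigma$ and $r^{-1}\le\sigma^{\alpha-1}$, adding the two counts gives (9). □

**Lemma 4.3** *If $G$ has growth $(\Gamma,\omega)$, then $Y_\eta(G)\le\exp(C/\eta)$.*

*Proof* For $0<\theta\le1$ and a positive integer $m_0$, call the pair $(\theta,m_0)$ *valid* if every rooted tree $T$ in $G$ with $|T|\ge m_0$ satisfies $y(T)\le\theta|T|$. By (3), $(1,1)$ is valid. We claim that, if $(\theta,m_0)$ is valid, then so is some pair $(\theta/2,m_0')$ with

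$$\log m_0'\le\log m_0+C\theta^{1-\alpha}/\eta+C\log(2/\theta).\tag{10}$$

Let $T$ satisfy $y(T)>\theta|T|/2$. We must bound $|T|$. Among the subtrees of $T$ that contain the root, choose $T^*$ maximizing $y(T^*)-\theta|T^*|/4$, and put $m=|T^*|$. Then $m\ge y(T^*)\ge\theta|T|/4$. From now on, $I_j$, $O_j$ and $s_j$ refer to $T^*$.

Deleting a vertex $j$ with its descendants reduces the yield by at most $O_j$. Hence

$$I_j\ge O_j\ge\theta s_j/4\qquad(j\in T^*).\tag{11}$$

For the root, this holds because the maximum is positive. By (3), $\eta\sum_jI_j^\alpha\le m$. Since $4^\alpha\le2$, it follows that

$$\sum_js_j^\alpha\le\frac{2m}{\eta\,\theta^\alpha}.\tag{12}$$

We next improve (12) for vertices with many descendants. Put $m_1=2^{q+2}\Gamma m_0/\theta$. If $m<m_1$, then $|T|\le4m_1/\theta$, which is consistent with (10). So assume that $m\ge m_1$.

Repeatedly cut off from $T^*$ a deepest vertex that has at least $m_0$ remaining descendants, together with those descendants. This partitions $T^*$ into trees with between $m_0$ and $\Gamma m_0$ vertices, and at most one tree with fewer than $m_0$. Let $\hat I_j$ be the input of $j$ computed within its own piece. Then $\hat I_j\le\min\{I_j,\Gamma m_0\}$. By validity, the yields of the pieces add up to at most $\theta m+m_0\le2\theta m$. Applying (3) to the pieces and to $T^*$, we get

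$$\eta\sum_j\big(I_j^\alpha-\hat I_j^\alpha\big)\le2\theta m.$$

All terms of this sum are nonnegative. If $s_j\ge m_1$, then (11) gives $I_j\ge2^q\hat I_j$, so that $I_j^\alpha-\hat I_j^\alpha\ge I_j^\alpha/2\ge\theta^\alpha s_j^\alpha/4$. Therefore

$$\sum_{s_j\ge m_1}s_j^\alpha\le\frac{8\,\theta^{1-\alpha}m}{\eta}.\tag{13}$$

Put $m_2=m_1\theta^{-\omega}$. Let $\sigma$ run over the powers of two in $[m_2,m/(32\Gamma)]$, and let $J\ge0$ be their number. Summing (9) for $T^*$ over these values gives

$$Jm\le32\Gamma\sum_j\sum_\sigma\sigma^{\alpha-1}\min\{s_j,\sigma\}.$$

The inner sum splits at $\sigma=s_j$ into two geometric sums, so it is at most $Cs_j^\alpha$. If $s_j<m_1$, it is at most $Cs_jm_2^{\alpha-1}\le C\theta s_j^\alpha$. By (12) and (13), we conclude that $J\le C\theta^{1-\alpha}/\eta$. Since $m\le C2^Jm_2$ and $|T|\le4m/\theta$, claim (10) follows.

Apply the claim with $\theta=1,\frac12,\frac14,\dots$. The numbers $\theta^{1-\alpha}$ have a finite sum. So, for every $k\ge1$, there is a valid pair $(2^{-k},m^{(k)})$ with

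$$\log m^{(k)}\le C/\eta+Ck^2.$$

The tree $T'$ of Lemma 4.1(b) satisfies $y(T')>2^{-k}|T'|$ for some $k\le C\log(1/\eta)$. Hence $Y_\eta(G)/2\le y(T')\le|T'|<m^{(k)}\le\exp(C/\eta)$. □

We now exhibit graphs with large yields. A *mesh* is a box in $\mathbb Z^\nu$ with nearest-neighbor edges.

**Lemma 4.4** *For each real $\nu\ge\omega$ there are a constant $\Gamma_0=\Gamma_0(\nu)$ and graphs $G_m$, $m\ge1$, of growth $(\Gamma_0,\nu)$, with $N_m\ge2^m$ sites, such that $Y_\eta(G_m)\ge N_m/2$ in each of the following cases:*

*(a) $\nu>\omega$ and $\eta\le c$;*

*(b) $\nu=\omega$ and $(m+1)\eta\le c$.*

*If $\nu$ is an integer, one may take the mesh $G_m=\{0,\dots,2^m-1\}^\nu$.*

*Proof* By (3), it suffices to find a spanning tree for which

$$\sum_js_j^\alpha\le CN_m\quad(\nu>\omega),\qquad\sum_js_j^\alpha\le C(m+1)N_m\quad(\nu=\omega).\tag{14}$$

Suppose first that $\nu$ is an integer, so that $\nu\ge2$. The mesh has growth $(3^\nu,\nu)$. Define the order of a coordinate as the largest $k\le m$ such that $2^k$ divides it. The parent of a nonzero site is obtained by subtracting one from its first coordinate of least order. This defines a spanning tree rooted at the origin.

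The level of a site is the second smallest of its $\nu$ orders, counted with multiplicity. It does not decrease on passing to the parent. Thus, on the way to a site of level $k$, only coordinates of order at most $k$ are decremented, and such a step does not leave a dyadic cube of side $2^{k+1}$. A site of level $k$ therefore has at most $2^{\nu(k+1)}$ descendants. There are at most $\nu N_m2^{-k(\nu-1)}$ such sites. Hence

$$\sum_js_j^\alpha\le CN_m\sum_{k=0}^m2^{k(1-\nu/\omega)},$$

which gives (14).

For general $\nu$, let $G_0$ be a single vertex. Let $G_k$ be a path of $\ell_k=\lceil2^{k/\nu}\rceil$ vertices, rooted at one end, whose other end has as children the roots of two copies of $G_{k-1}$. We call this other end a junction of level $k$. Since $\nu>1$, we have $2^k\le|G_k|\le C2^k$. So

$$\sum_js_j^\alpha\le\sum_{k=0}^m2^{m-k}\ell_k|G_k|^\alpha\le CN_m\sum_{k=0}^m2^{k(1/\nu-1/\omega)},$$

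which again gives (14).

To check the growth, fix a ball of radius $r$ in $G_m$, and let $k$ be least with $\ell_k>2r$. Then $2^k\le2(2r)^\nu$. If $k>m$, the whole graph has $O(r^\nu)$ vertices. Otherwise, junctions of level at least $k$ are more than $2r$ apart, so the ball contains at most one of them. Deleting these junctions leaves paths and copies of $G_{k-1}$, and the ball meets at most three of these components. It therefore has at most $1+3\max\{2r+1,|G_{k-1}|\}\le\Gamma_0r^\nu$ vertices. □

We can now state the main result.

**Theorem 4.1** *Let $p\ge1$, $d\ge2$ and $\nu\ge1$, and let $\Gamma$ be sufficiently large in terms of $\nu$. Let $E(\varepsilon)$ be the supremum of $E_p(G,\varepsilon)$ over all finite graphs of growth $(\Gamma,\nu)$. For all sufficiently small $\varepsilon$, the following hold.*

*(a) If $\nu<(p+1)/p$, then*

$$c\,\varepsilon^{-(d-1)/2}\le E(\varepsilon)\le C\varepsilon^{-\chi d},\qquad \chi=q\Gamma^2\Big(1+\frac{\nu\omega}{\omega-\nu}\Big).$$

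*(b) If $\nu=(p+1)/p$, then $\exp(c/\varepsilon)\le E(\varepsilon)\le\exp(C/\varepsilon)$.*

*(c) If $\nu>(p+1)/p$, then $E(\varepsilon)=\infty$. More precisely, there are such graphs with arbitrarily many sites for which $E_p(G,\varepsilon)\ge cn^\gamma$, with $\gamma$ as in Theorem 3.1.*

*The upper bounds are achieved by Algorithm 2.1 and hold for all $\Gamma\ge3$ and $d\ge1$.*

*Proof* The upper bounds follow from (5) and Lemmas 4.1(a) and 4.3.

Put $\rho=C_0\varepsilon$. For the lower bound in (a), let $G$ be a long path, which has growth $(3,1)$. The forest without edges supplies $A=1/2$ to it. Lemma 3.1 then applies with $K\ge c\,\varepsilon^{-(d-1)/2}$.

For (b) and (c), apply Theorem 3.1 to the graphs of Lemma 4.4, with $\eta=\rho$. In (b), take $m$ to be the largest integer with $(m+1)\rho\le c$. In (c), $m$ is arbitrary. □

For $p=1$ the threshold is $2$, and the three regimes occur on the most familiar graphs.

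**Corollary 4.1** *Let $p=1$, $d\ge2$ and $\Gamma\ge27$, and let $\varepsilon$ be sufficiently small.*

*(a) Over one-dimensional meshes, the supremum of $E_1(G,\varepsilon)$ is $\varepsilon^{-\Theta(d)}$.*

*(b) Over two-dimensional meshes, it is $\exp(\Theta(1/\varepsilon))$.*

*(c) On the meshes $\{0,\dots,2^m-1\}^3$, $m\ge1$, we have $E_1(G,\varepsilon)\ge cn^{1/16}$. If $d\ge3$, there are arbitrarily large three-dimensional meshes for which*

$$E_1(G,\varepsilon)\ge c\,n^{1-4/(d+3)}.\tag{15}$$

*The lower bounds remain valid for $\mathcal F_1(G)\cap\dots\cap\mathcal F_P(G)$, for any fixed $P$.*

*Proof* Everything except (15) follows from the proof of Theorem 4.1, using the meshes of Lemma 4.4.

To prove (15), let $\ell=2^m$, $A=\ell^2/2$ and $K=\lfloor A^{(d-1)/4}\rfloor$. Then (7) holds. Consider the mesh

$$\{0,\dots,\ell\lceil K/\ell\rceil-1\}\times\{-1,\dots,\ell-1\}\times\{0,\dots,\ell-1\}.$$

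It contains $\lceil K/\ell\rceil$ disjoint cubes of side $\ell$, with lowest corners $(k\ell,0,0)$. In each cube take the tree of Lemma 4.4. Prolong it beyond its root through the sites $(k\ell,-1,0),\dots,(k\ell+\ell-1,-1,0)$, each being the parent of the preceding one. Withdraw $A$ at the first $K$ sites of the line $(\,\cdot\,,-1,0)$.

All inputs in (6) are at most $2\ell^3$. By (14), every output on a prolongation is at least

$$\ell^3-C\rho\ell^3-\rho\ell(2\ell^3)^{1/2}-\ell A,$$

which is nonnegative for small $\rho$. So Lemma 3.1 gives $E_1(G,\varepsilon)\ge K$. For $d\ge3$, the mesh has at most $2(K+\ell)\ell^2\le CA^{(d+3)/4}$ sites, and (15) follows. □

## 5 Final remarks

The view expressed in [15], that complexity cannot be independent of the number of variables, is correct for sparse problems above the growth exponent $(p+1)/p$ and fails at or below it. In our setting the obstruction does not lie in the Lipschitz constants. Small amounts of objective value, spread over many elements, can be collected to push a few variables very far from the initial point. The difficult functions accordingly have elements that become large away from $x^0$. If one also assumes $f_e\le1$ everywhere, then resetting a single site raises $f$ by at most $\Gamma$. Replacing (4) by the single-site test $a_i>4\Gamma/\varepsilon$, and taking $R=4\Gamma/\varepsilon$, then gives a bound independent of $n$ on every graph of bounded degree.

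As is usual in evaluation complexity, we count evaluations of the whole function. These may also be read as parallel rounds in which every element is evaluated once. The lower bounds do not concern the total work of sequential methods that re-evaluate only a few elements at a time.

Algorithm 2.1 is a theoretical device, since its table is very large. Theorem 4.1(a) shows that an exponent proportional to $d$ is unavoidable in any bound independent of $n$, but we have not tried to optimize $\chi$ or $\gamma$. It remains open to find their best values, to extend the lower bounds to scalar blocks, and to locate the corresponding threshold for convex elements.
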